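# Maximum-Size Scheduling in $n\times n$ Input-Queued Switches: Stability and Delay under Uniform Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum size matching schedules an input-queued switch knowing only which queues are empty. Simulations have long suggested that, with random tie-breaking, it sustains uniform traffic up to full load. We prove this for every $n\times n$ switch at all loads sufficiently close to one, for bounded arrivals that are independent across queues and i.i.d. over time. In the same setting, we show that its heavy-traffic scaled mean queue length is exactly that of MaxWeight. We also give a stability condition for nearly uniform heavy traffic that is sharp apart from equality cases, and we show that asymmetric tie-breaking can be unstable under uniform traffic when $n\ge3$. Finally, uniform tie-breaking is rate stable for every arrival sequence with uniform subcritical rates if and only if $n\le4$. Intermediate loads under independent arrivals remain open for $n\ge5$.

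**Keywords:** Input-Queued Switches, Maximum Size Matching, Stability, Heavy Traffic.

## 1. Introduction

An input-queued switch transmits packets along a matching between its input and output ports in each time slot. There are two classical ways to choose the matching. MaxWeight maximizes the total length of the queues that are served. Maximum size matching maximizes the number of packets that are served, and so needs only one bit of information per queue. When its ties are broken uniformly at random, we call it MaxSize.

MaxWeight is throughput optimal (Tassiulas and Ephremides 1992, McKeown et al. 1999). MaxSize is not, since it is unstable for some nonuniform traffic in every switch with $n\ge2$ (McKeown et al. 1999, Keslassy et al. 2003). Under *uniform* traffic, simulations dating from the 1990s indicate that MaxSize is stable up to full load, but to our knowledge this has remained unproved. Every maximal matching is rate stable at loads below $1/2$ (Dai and Prabhakar 2000). Full throughput is known for variants that break ties using port backlogs (Mekkittikul and McKeown 1998) or that schedule packets in batches (Iyer and McKeown 2002). Malhotra and Lee (2003) record the question as open and study the $2\times2$ case.

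The known delay results concern other policies. Maguluri and Srikant (2016) proved that the mean total queue length under MaxWeight at uniform load $1-\epsilon$ is asymptotic to $(1-\frac1{2n})\|\sigma\|^2/\epsilon$, where $\|\sigma\|^2$ is the sum of the arrival variances. This is within a factor of two of the best possible. Jhunjhunwala and Maguluri (2020) obtained the same limit for a class of simpler algorithms, which still compare queue lengths. Lu et al. (2017) found an optimal policy for the symmetric $2\times2$ switch. Their experiments (Section 5.1) also show that MaxSize appears to be stable there, with a heavy-traffic curve close to that of MaxWeight.

In this paper, we show that this last observation reflects an exact identity for every switch size. For bounded independent arrivals, we prove that MaxSize is stable at all uniform loads sufficiently close to one, and that its heavy-traffic constant equals that of MaxWeight. When the arrival variances are equal in the limit, we also obtain the joint limit law of the port backlogs. For nearly uniform heavy traffic, stability is decided by whether the spare capacities of each input and each output add up to more than the average spare capacity of a port. These results hold for every tie-breaking rule that treats the ports symmetrically. They can fail otherwise: for $n\ge3$, we exhibit a maximum-size policy that is unstable under uniform Bernoulli traffic.

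Away from heavy traffic our results are less complete. At every uniform load below one, we prove positive recurrence for $n\le3$ and rate stability for $n\le4$. For $n\ge5$, we construct periodic traffic with uniform rates that destabilizes MaxSize, so no argument based on arrival rates alone can work. We do not settle intermediate loads under independent arrivals for $n\ge5$. Our heavy-traffic results also do not cover the model in which each input receives at most one packet per slot, because its arrivals are dependent across queues.

The main difficulty is that MaxSize does nothing to balance queue lengths, so the state-space collapse argument used for MaxWeight is unavailable. Moreover, its service rates are ratios of permanents when several queues are empty. We show that these complicated states are visited so rarely that the service rates in them do not matter. This estimate is a discrete, quantitative relative of the boundary property of Reiman and Williams (1988), but it assumes nothing about the drift in the corners. Its proof uses power Lyapunov functions in the spirit of Fayolle et al. (1995), together with the perceptron boundedness theorem of Block and Levin (1970). The quadratic test function that then gives the mean is due to Maguluri and Srikant (2016).

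Section 2 describes the model and the policies. Section 3 states our results, which are proved in Section 4. Section 5 concludes, and the Appendix proves a geometric lemma.

## 2. Technical Preliminaries

### 2.1. Mathematical Model

Fix $n\ge2$ and index the queues by $\mathcal I=\{1,\dots,n\}^2$. A *line* $\ell$ is a row or a column of $\mathcal I$, and we identify it with the corresponding input or output port. For $F\subseteq\mathcal I$, let $\mathbf 1_F$ be its indicator matrix, and let $\mathbf 1=\mathbf 1_{\mathcal I}$. Inner products and norms are Euclidean.

The queue lengths evolve as
$$Q(t+1)=Q(t)-S(t)+A(t),$$
where $S(t)$ is the indicator of a matching of nonempty queues. The arrivals $A_e(t)\in\{0,1,\dots,a\}$ are independent over $e$ and $t$ and identically distributed in $t$, with mean $\lambda_e<1$ and variance $\sigma_e^2$. We write
$$Z(t)=\{e:Q_e(t)=0\},\qquad Q_\ell=\langle Q,\mathbf 1_\ell\rangle,\qquad T=\langle Q,\mathbf 1\rangle$$
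for the set of empty queues, the backlog of port $\ell$, and the total queue length.

A *heavy-traffic family* is a family of such arrival laws, indexed by $\epsilon>0$, with $a$ fixed and
$$\lambda=\tfrac1n\mathbf 1-\epsilon\theta$$
for a fixed $\theta\in\mathbb R^{\mathcal I}$. Uniform traffic with load $1-\epsilon$ is the case $\theta=\frac1n\mathbf 1$. The letters $c$ and $C$ denote positive constants that may depend on $n$, $a$, $\theta$ and the policy, but not on $\epsilon$ or the initial state. Since the arrivals are integers, for all small $\epsilon$ we have
$$\sigma_e^2\ge\lambda_e(1-\lambda_e)\ge c,\qquad \mathbb P(A_e\ge1)\ge\lambda_e/a\ge c. \tag{1}$$

### 2.2. Maximum-Size Policies

A *maximum-size policy* selects a maximum matching of the nonempty queues, with a conditional law that depends only on $Z(t)$. It is *symmetric* if this law is equivariant under relabeling the inputs and relabeling the outputs. *MaxSize*, which selects a uniformly random maximum matching, is symmetric. So is any maximum matching algorithm that is run after a uniformly random relabeling of the ports.

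Under a maximum-size policy, $Q$ is a Markov chain that can reach the empty state from every state. The switch is *stable* if the expected time to do so is finite from every state. In that case, $\bar Q$ denotes a random matrix with the unique stationary law, and $\bar T$ its total. The switch is *rate stable* if $T(t)/t\to0$ almost surely.

### 2.3. Workload and Mean Service

Let $\Pi$ be the orthogonal projection onto $\mathcal W=\operatorname{span}\{\mathbf 1_\ell\}$, a space of dimension $2n-1$, and let $\Pi^\perp=I-\Pi$. With dots denoting sums over an index,
$$(\Pi x)_{ij}=\frac{x_{i\cdot}+x_{\cdot j}}{n}-\frac{x_{\cdot\cdot}}{n^2}.$$
The *workload* $W=\Pi Q$ encodes the port backlogs. It lies in the cone
$$\mathcal K=\{w\in\mathcal W:\langle w,\mathbf 1_\ell\rangle\ge0\text{ for all }\ell\},$$
and it satisfies $T/n\le\|W\|\le T$.

Define $d(Z)=\frac1n\mathbf 1-\mathbb E[S(t)\mid Z(t)=Z]$. The conditional mean of $Q(t+1)-Q(t)$ is then $d(Z(t))-\epsilon\theta$. Note that $\langle d(Z),\mathbf 1_\ell\rangle$ is the probability that port $\ell$ is unmatched. It is therefore nonnegative, and it equals one when $Z=\ell$.

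**Definition 1.** A slot $t$ is *free* if $Z(t)$ is a proper subset of a line, possibly the empty set. It is a *boundary* slot if $Z(t)$ is a line, and a *corner* slot otherwise. We write $\chi(t)$ for the indicator of a corner slot, and $N(t)=\sum_{s<t}\chi(s)$.

**Proposition 1.** *Every symmetric maximum-size policy satisfies*
$$d(Z)=\frac{n}{(n-1)(n-|Z|)}\,\Pi^\perp\mathbf 1_Z\quad\text{when $Z$ is a proper subset of a line,} \tag{2}$$
$$d(\ell)=\tfrac1n\mathbf 1_\ell\quad\text{for every line }\ell. \tag{3}$$
*In particular, $\langle W(t),d(Z(t))\rangle=0$ in all free and boundary slots.*

*Proof.* Let $Z$ be a proper subset of row $i$, with $z=|Z|$. A perfect matching exists, and by symmetry input $i$ is matched uniformly to its $n-z$ available outputs. Hence
$$d_{ij}=\frac{\mathbb I\{(i,j)\in Z\}-z/n}{n-z}.$$
The column sums of $d$ vanish and the other inputs are exchangeable, so $d_{kj}=-d_{ij}/(n-1)$ for $k\ne i$. This gives (2), because
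$$(\Pi^\perp\mathbf 1_Z)_{kj}=(\mathbb I\{k=i\}-1/n)(\mathbb I\{(i,j)\in Z\}-z/n).$$
If $Z$ is all of row $i$, every other input is matched to a uniform output, which gives (3). Columns are treated in the same way. The last claim holds because $\Pi^\perp W=0$ and $\langle W,\mathbf 1_\ell\rangle=Q_\ell$. ∎

## 3. Stability and Delay

We first state the heavy-traffic results and then turn to arbitrary loads. All proofs are in Section 4.

### 3.1. Uniform Heavy Traffic

**Theorem 1.** *Consider any symmetric maximum-size policy and any heavy-traffic family with uniform load $1-\epsilon$. There exist $\epsilon_0,\delta_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the switch is stable and*
$$\epsilon\,\mathbb E[\bar T]=\Big(1-\frac1{2n}\Big)\|\sigma\|^2+O(\epsilon^{\delta_0}).$$
*Suppose also that $\sigma_e^2\to\sigma_0^2$ for all $e$. Then $\epsilon\bar T$ converges in law to a Gamma variable with shape $2n-1$ and scale $n\sigma_0^2/2$. Jointly with it, the shares $\bar Q_\ell/\bar T$ of the inputs and those of the outputs converge to two uniform points of the probability simplex. The three limits are independent.*

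**Remark 1.** For Bernoulli arrivals, the limiting constant is $n-\frac32+\frac1{2n}$. At $n=2$ it equals $3/4$, which explains why the MaxSize and MaxWeight curves in Figure 1(b) of Lu et al. (2017) nearly coincide.

The theorem rests on the following estimate. In a period of $\epsilon^{-2}$ slots, a stable switch leaves ports unmatched on the order of $\epsilon^{-1}$ times. The estimate says that corner slots are polynomially rarer than this.

**Proposition 2.** *Consider any heavy-traffic family and any maximum-size policy that satisfies (2). There exist $\gamma\in(0,1)$ and $C$ such that, for all small $\epsilon$, all initial states $q$ and all $1\le r\le1/\epsilon$,*
$$\mathbb E_q\,N(\lceil r^2\rceil)\le Cr^\gamma.$$

### 3.2. Nearly Uniform Heavy Traffic

The spare capacities of input $i$ and output $j$ are $\epsilon\theta_{i\cdot}$ and $\epsilon\theta_{\cdot j}$. Their average over all ports is $\epsilon\theta_{\cdot\cdot}/n$.

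**Theorem 2.** *Consider any symmetric maximum-size policy and any heavy-traffic family.*

*(i) If $\theta_{i\cdot}+\theta_{\cdot j}>\theta_{\cdot\cdot}/n$ for all $i,j$, then the switch is stable for all small $\epsilon$ and, for some $\delta_0>0$,*
$$\epsilon\,\mathbb E\langle\Pi\theta,\bar Q\rangle=\frac{2n-1}{2n^2}\|\sigma\|^2+O(\epsilon^{\delta_0}).$$
*If also $\sigma_e^2\to\sigma_0^2$ for all $e$, then $\epsilon\Pi\bar Q$ converges to the law on $\mathcal K$ with density proportional to $\exp(-2\langle\theta,w\rangle/\sigma_0^2)$.*

*(ii) If $\theta_{i\cdot}+\theta_{\cdot j}<\theta_{\cdot\cdot}/n$ for some $i,j$, then $\liminf_t T(t)/t>0$ almost surely for all small $\epsilon$.*

**Remark 2.** Case (i) applies whenever the spare capacities are positive and within a factor of two of each other. Case (ii) applies if one input and one output have spare capacity $\epsilon/4$ and all other ports have $\epsilon$. Thus, for every $n\ge2$, MaxSize is unstable at admissible rates arbitrarily close to $\frac1n\mathbf 1$.

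### 3.3. Asymmetric Tie-Breaking

Let *Biased MaxSize* agree with MaxSize except in boundary slots. There, one port is empty, and the policy chooses uniformly among the maximum matchings that leave port $1$ of the opposite side unmatched. This is a maximum-size policy.

**Theorem 3.** *Let $n\ge3$, and consider any heavy-traffic family with uniform load $1-\epsilon$. Under Biased MaxSize, $\liminf_tT(t)/t>0$ almost surely for all small $\epsilon$.*

### 3.4. Arbitrary Loads

A deterministic arrival sequence has *uniform load $\rho$* if $t^{-1}\sum_{s<t}A(s)\to\frac\rho n\mathbf 1$.

**Theorem 4.** *The following hold under MaxSize.*

*(i) If $n\le3$, then in the model of Section 2.1 the switch is stable at every uniform load $\rho<1$, and $\mathbb E[\bar T]\le C/(1-\rho)$.*

*(ii) If $n\le4$, the switch is rate stable for every arrival sequence with uniform load $\rho<1$.*

*(iii) If $n\ge5$, there is a periodic arrival sequence with uniform load $\rho<1$, and at most one packet per input per slot, for which the initially empty switch has $\liminf_tT(t)/t>0$ almost surely.*

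By conditioning, part (ii) also covers random arrivals that are independent of the tie-breaking and have uniform load $\rho$ almost surely. Parts (i) and (ii) follow from an inequality for random maximum matchings.

**Proposition 3.** *Suppose that a bipartite graph with $n$ vertices on each side has maximum matchings of size $n-D$. Let $x_v$ be the probability that a uniformly random maximum matching misses the vertex $v$. Then every edge $uv$ satisfies*
$$x_u+x_v\le\frac D{D+1}\le\frac D2.$$

## 4. Proofs of Main Results

We begin with the corner estimate, on which Theorems 1–3 depend.

### 4.1. Corner Slots

Throughout this subsection, the policy is a maximum-size policy that satisfies (2).

#### 4.1.1. Preliminary Lemmas.

Let $L_\ell(t)$ count the slots $s<t$ with $Z(s)=\ell$, and let $U(t)$ be the sum of $d(Z(s))$ over the free slots $s<t$. Then
$$Q(t)=Q(0)+X(t)+\sum_\ell L_\ell(t)d(\ell)+U(t), \tag{4}$$
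where
$$X(t)=M(t)-\epsilon\theta t+\sum_{s<t}\chi(s)d(Z(s))$$
and $M$ is a martingale with bounded increments and $M(0)=0$.

Our first lemma is a version of the perceptron boundedness theorem (Block and Levin 1970). The Appendix proves it with the linear dependence on $h$ that we need.

**Lemma 1.** *For every finite set $\mathcal V$ of vectors there is a constant $C_{\mathcal V}$ with the following property. Let $h\ge1$ and $u_0=0$. Suppose that, for each $k<t$, either $u_{k+1}=u_k$, or $u_{k+1}=u_k+v$ with $v\in\mathcal V$ and $\langle u_k,v\rangle\le h$. Then $\|u_t\|\le C_{\mathcal V}h$.*

**Lemma 2.** *For every line $\ell$,*
$$L_\ell(t)\le1+\max_{s\le t}|\langle X(s),\mathbf 1_\ell\rangle|. \tag{5}$$
*Moreover, for every integer $k\ge1$ and every stopping time $\zeta\le k$,*
$$\mathbb E\max_{t\le\zeta}\|Q(t)-Q(0)\|\le C\big(\sqrt k+\epsilon k+\mathbb E N(\zeta)\big). \tag{6}$$

*Proof.* By (2), $U$ is orthogonal to $\mathcal W$. If $Z(s)=\ell$, then (4) gives
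$$0=Q_\ell(s)\ge\langle X(s),\mathbf 1_\ell\rangle+L_\ell(s).$$
Applying this at the last such $s<t$ proves (5).

Now put $h=1+\max_{s\le t}\|X(s)\|$. In a free slot $s<t$, we have $\langle Q(s),\mathbf 1_{Z(s)}\rangle=0$. Since $Q(0)\ge0$, (4) and (5) give $\langle U(s),\mathbf 1_{Z(s)}\rangle\le Ch$. Since $U=\Pi^\perp U$, (2) then gives $\langle U(s),d(Z(s))\rangle\le Ch$. By Lemma 1, $\|U(s)\|\le Ch$ for $s\le t$. Hence $\max_{s\le t}\|Q(s)-Q(0)\|\le Ch$ on every path, and (6) follows from Doob's inequality for $M$. ∎

**Lemma 3.** *Suppose that $F\subseteq\mathcal I$ is not contained in a line. There are linearly independent matrices $y,y'$, positive on $F$ and zero elsewhere, such that $\langle y,d(Z)\rangle\ge0$ and $\langle y',d(Z)\rangle\ge0$ for every $Z\subseteq F$ that is contained in a line.*

*Proof.* By (2), the required inequality holds for the proper subsets of lines as soon as $\Pi^\perp y\ge0$ on $F$.

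First suppose that $F$ contains no line. Let $z$ minimize $\|\Pi^\perp z\|$ over the probability vectors supported on $F$. A nonzero nonnegative matrix of the form $(\alpha_i+\beta_j)$ is positive on an entire line. Thus $z\notin\mathcal W$, and first-order optimality gives
$$(\Pi^\perp z)_e\ge\|\Pi^\perp z\|^2>0\qquad\text{for all }e\in F.$$
Since $|F|\ge2$, we can take $y$ and $y'$ to be small perturbations of $z$.

Next suppose that $F$ contains a line $\ell_0$. Let $z$ minimize $\|\Pi^\perp z\|$ subject to $z\ge1$ on $F$ and $z=0$ elsewhere. The minimum is attained, because a linear image of a polyhedron is closed. Optimality gives $\Pi^\perp z\ge0$ on $F$. Put
$$y=z+b\sum_{\ell\subseteq F}\mathbf 1_\ell,\qquad y'=y+\mathbf 1_{\ell_0}.$$
Then $\Pi^\perp y=\Pi^\perp y'=\Pi^\perp z$. For each line $\ell\subseteq F$, both inner products with $d(\ell)$ are at least $\langle z,d(\ell)\rangle+b$, which is nonnegative for large $b$. Finally, $y$ and $y'$ are linearly independent because $F\ne\ell_0$. ∎

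#### 4.1.2. Proof of Proposition 2.

For $F\subseteq\mathcal I$, let $\tau_F=\inf\{t:Z(t)\not\subseteq F\}$. We prove by induction on $|F|$ that there is $\gamma_F\in(0,1)$ such that
$$\mathbb E_q\,N(\tau_F\wedge\lceil r^2\rceil)\le Cr^{\gamma_F}\qquad\text{for all $q$ and }1\le r\le1/\epsilon. \tag{7}$$
The proposition is the case $F=\mathcal I$. If $F$ is contained in a line, the left-hand side is zero. So assume that it is not, and that (7) holds for all proper subsets of $F$ with a common exponent $\alpha\in(0,1)$.

Take $y,y'$ from Lemma 3, and define
$$\Lambda q=(\langle y,q\rangle,\langle y',q\rangle)\in\mathbb R^2,\qquad Y(q)=\|\Lambda q\|.$$
The function $Y$ is Lipschitz, and on nonnegative matrices it is comparable to $\max_{e\in F}q_e$. Hence there is $c_0>0$ such that, whenever $0<s\le Y(q)$ and $\|q'-q\|<c_0s$,
$$|Y(q')-Y(q)|\le s/2\quad\text{and}\quad q'_e>0, \tag{8}$$
where $e$ is a longest queue of $q$ in $F$. We abbreviate $Y(Q(t))$ to $Y_t$.

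**Step 1: A power of $Y$ below one has positive drift.** Condition on $Q(t)$, and suppose that $Z(t)\subseteq F$ and $Y_t>0$. Let $\xi=\Lambda(Q(t+1)-Q(t))$. Let $\xi_\parallel$ and $\xi_\perp$ be its coordinates along and perpendicular to $\Lambda Q(t)$. For $\gamma\in(0,1)$ and large $Y_t$, Taylor's formula gives
$$Y_{t+1}^\gamma-Y_t^\gamma=\gamma Y_t^{\gamma-1}\xi_\parallel+\frac\gamma2Y_t^{\gamma-2}\big(\xi_\perp^2-(1-\gamma)\xi_\parallel^2\big)+O(Y_t^{\gamma-3}).$$
Both coordinates of $\Lambda Q(t)$ are nonnegative, so Lemma 3 yields $\mathbb E\xi_\parallel\ge-C(\epsilon+\chi(t))$. The arrivals are independent of the schedule and $\Lambda$ has rank two, so (1) yields $\mathbb E\xi_\perp^2\ge c$. Also, $\xi$ is bounded.

We may therefore fix $\gamma\in(\alpha,1)$ close to one, then $K_0\ge1$ large and $c_1\in(0,1]$ small, so that
$$\mathbb E[Y_{t+1}^\gamma-Y_t^\gamma\mid Q(t)]\ge cY_t^{\gamma-2}-CY_t^{\gamma-1}\chi(t) \tag{9}$$
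whenever $Z(t)\subseteq F$ and $K_0\le Y_t\le2c_1/\epsilon$.

**Step 2: Epochs.** We will choose a small $\eta\in(0,1)$ and then a large $K\ge2K_0$. Put $R=c_1r$ and $\zeta=\tau_F\wedge\lceil r^2\rceil$. We may assume that $R\ge K$, since (7) is trivial for bounded $r$.

Split $[0,\zeta)$ into epochs $[t_k,t_{k+1})$, starting from $t_0=0$. Given $t_k<\zeta$, let $u=Y_{t_k}$.

- If $u<K$, the epoch is *low*. It ends when $Y_t\ge2K$ or at time $\zeta$, whichever comes first.
- If $u\ge K$, put $s=\min(u,R)$. The epoch ends after $\lceil\eta s^2\rceil$ slots, or when $\|Q(t)-Q(t_k)\|\ge c_0s$, or at time $\zeta$, whichever comes first. It is *middle* if $u\le R$ and *high* otherwise.

Let $\mathbb E_k$ denote conditional expectation at time $t_k$. Let $N_k$ be the number of corner slots in the epoch, and let $p_k$ be the conditional probability that $t_{k+1}=\zeta$. Only one epoch can end at $\zeta$, so
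$$\mathbb E\sum_kp_k\le1. \tag{10}$$

In a middle or high epoch, (8) shows that a queue $e\in F$ chosen at time $t_k$ stays nonempty. The strong Markov property and the induction hypothesis for $F\setminus\{e\}$ give
$$\mathbb E_kN_k\le Cs^\alpha. \tag{11}$$
Now apply (6) and Markov's inequality, using $K\le s\le1/\epsilon$. The displacement reaches $c_0s$ by time $t_{k+1}$ with conditional probability at most $C(\sqrt\eta+K^{\alpha-1})$, where $C$ does not depend on $\eta$ or $K$. Fix $\eta$ so that this is at most $1/2$ for all large $K$. The epoch then has its full length with conditional probability at least $\frac12-p_k$, and so
$$\mathbb E_k[t_{k+1}-t_k]\ge(\tfrac12-p_k)\eta s^2. \tag{12}$$

**Step 3: High epochs.** Let $H$ be the number of high epochs. Summing (12) over them and using (10) gives
$$\eta R^2(\tfrac12\mathbb EH-1)\le\lceil r^2\rceil.$$
Thus $\mathbb EH\le C$. By (11), the high epochs contain at most $Cr^\alpha$ corner slots in expectation.

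**Step 4: Low and middle epochs.** Let $\Delta_k=Y_{t_{k+1}}^\gamma-Y_{t_k}^\gamma$. We claim that these epochs satisfy
$$c\,\mathbb E_kN_k\le\mathbb E_k\Delta_k+Cr^\gamma p_k. \tag{13}$$

During a middle epoch, (8) gives $u/2\le Y_t\le3u/2$, so (9) applies. Together with (11) and (12), it yields
$$\mathbb E_k\Delta_k\ge c\eta(\tfrac12-p_k)u^\gamma-Cu^{\gamma-1+\alpha},$$
with constants that do not depend on $K$. Since $\alpha<1$, we can now fix $K$ so large that the right-hand side is at least $cu^\gamma-Cr^\gamma p_k$. As $\gamma>\alpha$, (11) gives (13).

For a low epoch, fix $e\in F$. By (1), all queues receive a packet in a given slot with probability at least $c$. In the following slot no queue is empty, and by (2) the queue $e$ is left unserved with probability $1-1/n$. A run of such slots of bounded length takes $Y$ above $2K$. Hence the expected length of the epoch is bounded, and $\mathbb E_kN_k\le C$. Moreover,
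$$\mathbb E_k\Delta_k\ge(2^\gamma-1)K^\gamma(1-p_k)-K^\gamma p_k,$$
which gives (13) in this case too.

**Step 5: Summation.** There is a constant $C_1$ such that $Y\le C_1r$ at both endpoints of every low or middle epoch. The increments of $\min(Y,C_1r)^\gamma$ over all epochs telescope. They equal $\Delta_k$ on low and middle epochs, and they are at least $-(C_1r)^\gamma$ on high epochs. Therefore
$$\sum_{k\text{ low or middle}}\Delta_k\le(C_1r)^\gamma(1+H).$$
There are at most $\lceil r^2\rceil$ epochs, so we may sum (13) and take expectations. With (10) and Step 3, this gives $\mathbb EN(\zeta)\le Cr^\gamma$, which completes the induction. ∎

#### 4.1.3. Consequences.

Put $m=\lceil\epsilon^{-2}\rceil$ and $\delta=1-\gamma$. Proposition 2 gives
$$\sup_q\mathbb E_qN(m)\le C\epsilon^{\delta-1}. \tag{14}$$
The strong law for martingales, applied to consecutive blocks of $m$ slots, then gives
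$$\limsup_{t\to\infty}N(t)/t\le C\epsilon^{1+\delta}\quad\text{almost surely.} \tag{15}$$
Let $j=\lceil2C\epsilon^{\delta-1}\rceil$, with $C$ as in (14). Then $\mathbb P_q(N(m)\ge j)\le1/2$ for every $q$, and the strong Markov property gives $\mathbb P_q(N(m)\ge kj)\le2^{-k}$. Since $\epsilon j\to0$, for each fixed $b>0$ we obtain
$$\sup_q\mathbb E_q\,e^{b\epsilon N(m)}\to1\qquad\text{as }\epsilon\to0. \tag{16}$$

### 4.2. Uniform and Nearly Uniform Heavy Traffic

We write $\mathbb E_t$ for conditional expectation at the start of slot $t$.

#### 4.2.1. Proof of Theorem 2(i).

**Stability.** The hypothesis says that $\kappa=\min_e(\Pi\theta)_e>0$. Hence $\langle W,\theta\rangle=\langle Q,\Pi\theta\rangle\ge\kappa\|W\|$.

Let $h_t=(1+\epsilon^2\|W(t)\|^2)^{1/2}$, so that $|h_{t+1}-h_t|\le C\epsilon$. The Hessian of $w\mapsto(1+\|w\|^2)^{1/2}$ is at most $(1+\|w\|^2)^{-1/2}I$. Proposition 1 therefore gives
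$$\begin{aligned}\mathbb E_t[h_{t+1}-h_t]&\le-\frac{\kappa\epsilon^3\|W(t)\|}{h_t}+C\epsilon\chi(t)+\frac{C\epsilon^2}{h_t}\\&\le-\frac{\kappa\epsilon^2}2+C\epsilon\chi(t)+C\epsilon^2\,\mathbb I\{h_t\le h^*\}\end{aligned}$$
for a constant $h^*$. Put $V_t=e^{bh_t}$, where $b>0$ is a sufficiently small constant. Expanding the exponential to second order yields
$$\mathbb E_tV_{t+1}^2\le V_t^2\exp\big(-b\kappa\epsilon^2/2+C_2\epsilon\chi(t)\big)+C\epsilon^2.$$
Multiply by $e^{-C_2\epsilon N(t+1)}$, which is known at the start of slot $t$, and iterate to obtain
$$\mathbb E_q\big[V_m^2e^{-C_2\epsilon N(m)}\big]\le e^{-b\kappa/2}V_0^2+C.$$
By the Cauchy–Schwarz inequality and (16), there is a constant $\beta<1$ such that $\mathbb E_qV_m\le\beta V_0+C$ for all $q$ and all small $\epsilon$. As a function of the state, $V$ has finite sublevel sets. The Foster–Lyapunov criterion now gives stability, together with
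$$\mathbb E\,e^{b\epsilon\bar T/n}\le C. \tag{17}$$

**The mean.** From now on, let the chain be stationary. By (14), $\mathbb E\chi\le C\epsilon^{1+\delta}$. By (17), every moment of $\epsilon T$ is bounded uniformly in $\epsilon$. Proposition 1 and Hölder's inequality then give
$$|\mathbb E\langle W,d(Z)\rangle|\le C\,\mathbb E[T\chi]\le C\epsilon^{\delta/2}.$$
Setting the mean increment of $\|W\|^2$ to zero, we obtain
$$2\epsilon\,\mathbb E\langle W,\theta\rangle=\mathbb E\|\Pi(A-\lambda)\|^2+\mathbb E\|\Pi(\lambda-S)\|^2+O(\epsilon^{\delta/2}).$$
Every diagonal entry of $\Pi$ equals $(2n-1)/n^2$, so the first term on the right is $(2n-1)\|\sigma\|^2/n^2$. When $S$ is a perfect matching, $\Pi S=\frac1n\mathbf 1$. Furthermore,
$$\mathbb P(S\text{ is not perfect})\le n-\mathbb E\langle S,\mathbf 1\rangle=n-\langle\lambda,\mathbf 1\rangle=O(\epsilon). \tag{18}$$
The second term is therefore $O(\epsilon)$. This proves the formula for the mean, with $\delta_0=\delta/2$.

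**The limit law.** Projecting (4) onto $\mathcal W$ and using (3) gives
$$W(t)=W(0)+\Pi X(t)+\frac1n\sum_\ell L_\ell(t)\mathbf 1_\ell.$$
Speed up time by $\epsilon^{-2}$ and multiply space by $\epsilon$. The corner term of $\Pi X$ vanishes in the limit by (14). The service part of $\Pi M$ has zero increment whenever a perfect matching exists, so it vanishes by (18) and Doob's inequality. By the functional central limit theorem for the arrivals, the scaled $\Pi X$ converges to $\sigma_0B(t)-t\Pi\theta$, where $B$ is a standard Brownian motion in $\mathcal W$.

The scaled initial state is tight by (17), and it is independent of the later arrivals. Inequality (5), applied from arbitrary starting times, shows that the scaled $L_\ell$ are tight with continuous limits. Every joint limit point therefore satisfies
$$w(t)=w(0)+\sigma_0B(t)-t\Pi\theta+\frac1n\sum_\ell l_\ell(t)\mathbf 1_\ell\ \in\mathcal K,$$
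where $B$ is independent of $w(0)$ and each $l_\ell$ is continuous and nondecreasing. Since $L_\ell$ increases only when $Q_\ell=0$, we also have $\int\langle w,\mathbf 1_\ell\rangle\,dl_\ell=0$.

The matrices $\mathbf 1_\ell$ are the inward normals of $\mathcal K$. Thus $w$ is a normally reflected Brownian motion in $\mathcal K$, and its law at time $t$ does not depend on $t$. We use two classical facts about such a process in a closed convex set with nonempty interior. It is pathwise unique (Tanaka 1979). If $\exp(-2\langle\theta,w\rangle/\sigma_0^2)$ is integrable on the set, its normalization is the unique invariant law (see Cépa and Jacquot 1998).

Integrability holds here because $\mathcal K=\Pi(\mathbb R_+^{\mathcal I})$, so that $\langle\theta,w\rangle\ge\kappa\|w\|$ on $\mathcal K$. This identifies every limit point of $\epsilon\Pi\bar Q$. ∎

#### 4.2.2. Proof of Theorem 1.

Apply Theorem 2(i) with $\theta=\Pi\theta=\frac1n\mathbf 1$, for which $\langle\theta,W\rangle=T/n$. This gives stability and the mean.

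The port backlogs identify $\mathcal K$ linearly with the cone over a product of two $(n-1)$-dimensional simplices. In the coordinates given by the total $x$ and the two vectors of shares, the limit density is proportional to $x^{2n-2}\exp(-2x/(n\sigma_0^2))$. This is the stated law. ∎

#### 4.2.3. Proof of Theorem 2(ii).

Let $v$ be the point of $\mathcal K$ nearest to $-\Pi\theta$. Then $\langle w,-\Pi\theta-v\rangle\le0$ for all $w\in\mathcal K$, with equality at $w=v$. By hypothesis, $(\Pi\theta)_e<0$ for some $e$. Taking $w=\Pi\mathbf 1_{\{e\}}$ shows that $v\ne0$.

Let $G(t)=W(t)-\epsilon tv$. Its conditional mean increment is $\epsilon(-\Pi\theta-v)+\Pi d(Z(t))$. The first term has a nonpositive inner product with $G(t)$. The second is zero in free slots. In a boundary slot with $Z(t)=\ell$, its inner product with $G(t)$ is $-\epsilon t\langle v,\mathbf 1_\ell\rangle/n\le0$.

For every $b\ge1$, the process $(b^2+\|G(t)\|^2)^{1/2}$ therefore has bounded increments and conditional drift at most $C/b+C\chi(t)$. Apply the strong law for martingales and (15), and let $b\to\infty$. This gives $\limsup_t\|G(t)\|/t\le C\epsilon^{1+\delta}$ almost surely. Hence
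$$\liminf_tT(t)/t\ge\epsilon\|v\|-C\epsilon^{1+\delta},$$
which is positive for small $\epsilon$. ∎

### 4.3. Asymmetric Tie-Breaking

#### 4.3.1. Proof of Theorem 3.

Biased MaxSize satisfies (2), so (15) holds. Each port receives $(1-\epsilon)t+o(t)$ packets by time $t$, and so it is unmatched in at least $\epsilon t-o(t)$ of the first $t$ slots.

An input $i\ge2$ is unmatched only in corner slots and in slots where $Z$ is row $i$. In the latter slots, output $1$ is also unmatched, and these slots are distinct for distinct $i$. Thus output $1$ is unmatched at least $(n-1)(\epsilon t-N(t))-o(t)$ times. Its backlog alone then gives
$$\liminf_tT(t)/t\ge(n-2)\epsilon-C\epsilon^{1+\delta},$$
which is positive for $n\ge3$ and small $\epsilon$. ∎

### 4.4. Arbitrary Loads

#### 4.4.1. Proof of Proposition 3.

No maximum matching misses both $u$ and $v$. Given one that misses exactly one of them, insert the edge $uv$ and delete the edge that conflicts with it. The result is a maximum matching $\mathcal M$ that contains $uv$.

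A preimage of $\mathcal M$ is obtained by replacing $uv$ with an edge $u'v$ or an edge $uv'$, where $u'$ or $v'$ is missed by $\mathcal M$. The two kinds cannot both occur, since $u',v,u,v'$ would then be an augmenting path. So $\mathcal M$ has at most $D$ preimages, and
$$x_u+x_v\le D\,\mathbb P(uv\text{ is selected})\le D(1-x_u-x_v).$$
This gives the first inequality. The second holds for every integer $D\ge0$. ∎

#### 4.4.2. Proof of Theorem 4(i) and (ii).

Put $\epsilon=1-\rho$. Define $x_\ell(t)$ and $D(t)$ as in Proposition 3 for the graph of nonempty queues in slot $t$. Multiplying the inequality for each edge by its queue length and summing gives
$$2\sum_\ell Q_\ell(t)x_\ell(t)\le T(t)D(t). \tag{19}$$
Let $\Phi(Q)=\sum_\ell Q_\ell^2-T^2/2$. By the Cauchy–Schwarz inequality, $\sum_\ell Q_\ell^2\ge2T^2/n$. Hence, for $n\le4$, we have $\Phi\ge0$, and $\Phi=0$ forces all port backlogs to be equal.

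*Part (i).* The conditional mean increments of $Q_\ell$ and $T$ are $x_\ell-\epsilon$ and $D-n\epsilon$. By (19), the conditional drift of $\Phi$ is at most $-(4-n)\epsilon T+C$. The Foster–Lyapunov criterion gives both claims.

*Part (ii).* Almost surely, the number of slots before $t$ in which port $\ell$ is unmatched equals $\sum_{s<t}x_\ell(s)+o(t)$. Fix such a path. Every sequence $r\to\infty$ has a subsequence along which
$$\frac{Q(\lfloor rt\rfloor)}r\to q(t),\qquad\frac1r\sum_{s<rt}x_\ell(s)\to\iota_\ell(t),\qquad\frac1r\sum_{s<rt}D(s)\to\iota(t)$$
locally uniformly, with Lipschitz limits and $q(0)=0$. The port backlogs of $q$ are $q_\ell(t)=\iota_\ell(t)-\epsilon t$, and its total is $\tau(t)=\iota(t)-n\epsilon t$.

Summing (19) over time and passing to the limit gives
$$2\sum_\ell\int_0^tq_\ell\,d\iota_\ell\le\int_0^t\tau\,d\iota.$$
It follows that $\Phi(q(t))\le-(4-n)\epsilon\int_0^t\tau(s)\,ds\le0$. Thus all port backlogs of $q(t)$ are equal.

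If $\tau(t)>0$, then $q(t)$ is a positive multiple of a doubly stochastic matrix, so its support contains a perfect matching. Along the subsequence, $D(s)$ is then eventually zero for all $s/r$ in a neighborhood of $t$. Hence $\tau'(t)=-n\epsilon<0$. Since $\tau(0)=0$, we conclude that $\tau\equiv0$. As the sequence was arbitrary, $T(t)/t\to0$. ∎

#### 4.4.3. Proof of Theorem 4(iii).

A *round* consists of the arrival of a matrix and the scheduling decision that follows it. Let $e=(1,1)$, and let $f_1,\dots,f_{2n-2}$ be the queues
$$(1,2),\ (2,1),\ (1,3),\ (3,1),\ \dots,\ (1,n),\ (n,1),$$
with $f_{2n-1}=f_1$. Consecutive queues in this list share no port. So we can choose a permutation matrix $\pi_s$ that contains both $f_s$ and $f_{s+1}$.

**The arrivals.** Each period starts with $2n-2$ *head rounds*. In head round $s$, the matrix $B_s=\pi_s-\mathbf 1_{\{f_s\}}$ arrives. In $n-2$ of the $n-1$ odd head rounds, a packet also arrives at $e$. Input $1$ receives no other packet in those rounds.

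The total $B$ of the head arrivals has all line sums equal to $2n-3$ and all entries at most $2n$. By König's theorem, $2n\mathbf 1-B$ is a sum of $2n^2-2n+3$ permutation matrices. These arrive one at a time in the *tail rounds* that complete the period. A period thus has $2n^2+1$ rounds, and each queue receives $2n$ packets in it. The load is uniform, with $\rho=2n^2/(2n^2+1)<1$.

**The dynamics.** We verify by induction that, before head round $s$, the queues other than $e$ are empty except possibly for one *leftover* packet in $f_s$.

- If there is a leftover, then $\pi_s$ is the only perfect matching. It is served, $e$ is not served, and no leftover remains.
- If there is no leftover and $e$ is empty after the arrivals, then $B_s$ is served and no leftover remains.
- If there is no leftover and $e$ is nonempty after the arrivals, there are exactly two maximum matchings. One is $B_s$, and the other replaces $f_{s+1}$ by $e$. So, with probability $1/2$, the queue $e$ is served and a leftover remains in $f_{s+1}$.

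In a tail round, all old packets are in $e$ or $f_1$, which both belong to input $1$. The arriving permutation is therefore the only perfect matching, and the round leaves the state unchanged. This completes the induction.

**The growth rate.** Suppose that $e$ is served in $k$ of the first $h$ head rounds. At least $k-1$ of these $h$ rounds begin with a leftover. Each of the others serves $e$ with conditional probability at most $1/2$. By the strong law for martingales, $k\le(h-k)/2+o(h)$, and so $k\le h/3+o(h)$ almost surely. The long-run growth of $Q_e$ per period is therefore at least
$$(n-2)-\frac{2n-2}3=\frac{n-4}3,$$
which is positive for $n\ge5$. ∎

## 5. Conclusions

Under uniform heavy traffic with bounded independent arrivals, a switch that sees only which queues are empty can be stable and can match the heavy-traffic mean queue length of MaxWeight. The reason is that, apart from rare corner slots, service is lost only when exactly one port is empty. The tie-breaking rule then decides which opposite port also loses service. A uniform choice gives the MaxWeight constant, while a fixed choice makes the switch unstable for $n\ge3$.

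Three questions remain open. The first is stability at intermediate loads under independent arrivals for $n\ge5$, along with positive recurrence at those loads for $n=4$. The second is how $\epsilon_0$ depends on $n$, which our induction does not usefully quantify. The third is the heavy-traffic behavior when each input receives at most one packet per slot, where the variance bound in Step 1 of Section 4.1.2 fails.

## Appendix. Proof of Lemma 1

We construct a convex function that does not increase along the sequence. Similar devices are used for Skorokhod problems; see Dupuis and Ishii (1991).

We may assume that $\mathcal V$ is nonempty and does not contain zero. Let $p$ be the dimension of the space. Let $\mathcal E$ be the finite family of all intersections of hyperplanes $v^\perp$ with $v\in\mathcal V$, including the whole space. Write $P_E$ for the orthogonal projection onto $E\in\mathcal E$. Let $b=\max_{v\in\mathcal V}\|v\|$, and let $\beta$ be the smallest nonzero value of $\|P_Ev\|$. Define $a_p=0$ and
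$$a_{k-1}=a_k+1+\beta^{-2}\big(1+b^2+b\sqrt{a_k}\big)^2,$$
and put
$$\Psi(u)=\max_{E\in\mathcal E}\big(\|P_Eu\|^2+a_{\dim E}\,h^2\big).$$

Consider a step $u'=u+v$ with $\langle u,v\rangle\le h$. Let $E$ attain the maximum at $u'$, and let $k=\dim E$. Comparison with the whole space gives $\|u'-P_Eu'\|^2\le a_kh^2$. Hence
$$\langle u',P_Ev\rangle=\langle u',v\rangle-\langle u'-P_Eu',v\rangle\le\big(1+b^2+b\sqrt{a_k}\big)h.$$
If $P_Ev\ne0$, then $E'=E\cap v^\perp$ has dimension $k-1$. Comparison with $E'$ gives
$$\frac{\langle u',P_Ev\rangle^2}{\|P_Ev\|^2}=\|P_Eu'\|^2-\|P_{E'}u'\|^2\ge(a_{k-1}-a_k)h^2,$$
and so $|\langle u',P_Ev\rangle|>(1+b^2+b\sqrt{a_k})h$. The two bounds force $\langle u',P_Ev\rangle\le0$, which also holds trivially when $P_Ev=0$.

It follows that $\|P_Eu\|=\|P_Eu'-P_Ev\|\ge\|P_Eu'\|$, and therefore $\Psi(u')\le\Psi(u)$. We conclude that $\|u_t\|^2\le\Psi(u_t)\le\Psi(0)=a_0h^2$. ∎
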